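# A Dvoretzky–Kiefer–Wolfowitz Inequality for Conditional Distribution Functions Estimated from Surrogate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of a conditional distribution function built from surrogate responses and a validation sample has two random error terms. Each is, conditionally, a weighted sum of independent random distribution functions with different laws. We ask whether such sums obey the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. For nonnegative weights with unit sum of squares and maximum $\delta$, we prove that the uniform deviation from the mean exceeds $\lambda$ with probability at most $(2+C\min(\delta,1/\lambda)^c)e^{-2\lambda^2}$, where $c$ and $C$ are absolute constants. The correction cannot be deleted: the best constant for one summand is exactly $e^{2/e}>2$, and the constant 2 also fails for two equal weights. Under Hölder conditions, we deduce finite-sample bounds at a fixed covariate value for the estimator and its quantiles.

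**Keywords:** Conditional distribution function; Surrogate data; Functional data; Dvoretzky–Kiefer–Wolfowitz inequality; Conditional quantile

**MSC 2010 No.:** 62G05, 62G30, 60E15

## 1. Introduction

The conditional distribution function is a basic tool for describing how a scalar response depends on a functional covariate (Ferraty and Vieu (2006)). When the response is costly, it may be measured on a validation sample only, with a surrogate recorded for every unit. Kernel imputation in this design was studied for regression by Wang (2006) and Ibrahim et al. (2020), and for conditional densities by Boumahdi et al. (2023). Metmous et al. (2021) introduced the corresponding estimator of the conditional distribution function and studied its uniform error.

For a complete i.i.d. sample, the uniform error of the empirical distribution function satisfies

$$\mathbb P\Big(\sqrt N\sup_y|F_N(y)-F(y)|>\lambda\Big)\le 2e^{-2\lambda^2}. \tag{1}$$

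This is the inequality of Dvoretzky et al. (1956), with the constant of Massart (1990). Does it survive the imputation of responses from surrogates? Three of its hypotheses are lost together.

- The weights are unequal.
- The weights depend on the surrogates. Given the surrogates, the responses have different laws, however close their covariates are.
- An imputed response is a whole distribution function instead of an indicator.

Earlier work treats these difficulties in part. For indicators with different laws and equal weights, the comparison of Bretagnolle (1981) gives (1) with $2e$ in place of 2; see Shorack and Wellner (1986, Chapter 25). Marcus and Zinn (1984) also allow weights, but with a smaller exponent. The closest result is that of Nguyen et al. (2024), who obtain the two-sided constant $2e$ for i.i.d. monotone random functions with equal weights. The inequality of McDiarmid (1989) covers all three features, but it loses a factor exponential in $\lambda$.

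We treat the three features at once. The exponent $2\lambda^2$ always holds with an absolute constant. This constant can be taken to tend to the optimal value 2 when either the largest normalized weight tends to zero or $\lambda$ tends to infinity. We also show that (1) itself is false for imputed responses.

The proof combines the short blocks of Pickands (1969) with the tilting and Berry–Esseen argument behind the missing factor in Hoeffding's inequality (Talagrand (1995)). A related partition method for i.i.d. samples appears in Talagrand (1994). The main point here is to extract the missing factor first. What remains is a convex functional, so imputed responses can then be replaced by indicators without losing the factor $e$.

Section 2 presents the estimator and Section 3 the assumptions. The inequality and its application to quantiles are in Section 4. Section 5 contains the counterexamples.

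## 2. Model and Estimator of the Conditional Distribution Function

### 2.1. Estimation with surrogate data

Let $(X_j,Y_j,\widetilde Y_j)$, $j=1,\dots,N$, be i.i.d. The covariate $X_j$ lies in a semi-metric space $(\mathcal F,d)$, and the response $Y_j$ and surrogate $\widetilde Y_j$ are real. Responses are observed only on a fixed index set $V$ of size $n$, with complement $\bar V$. Fix $x\in\mathcal F$, let $F^x(y)=\mathbb P(Y\le y\mid X=x)$, and put

$$H_i(y)=H\Big(\frac{y-Y_i}{h_H}\Big),\qquad k_j=\frac{K(d(x,X_j)/h_K)}{\sum_{l=1}^N K(d(x,X_l)/h_K)},\qquad W_{ij}=W\Big(\frac{d(X_j,X_i)}{a_n},\frac{\widetilde Y_j-\widetilde Y_i}{a_n}\Big).$$

The estimator of Metmous et al. (2021) can be written as

$$\widehat F^x(y)=\sum_{i\in V}\omega_iH_i(y),\qquad \omega_i=k_i+\sum_{j\in\bar V,\ k_j>0}k_j\frac{W_{ij}}{\sum_{l\in V}W_{lj}}.$$

It is defined on the event $E_0$ that these denominators are positive.

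### 2.2. The two random error terms

Let $u_y(X_j,\widetilde Y_j)=\mathbb E[H_j(y)\mid X_j,\widetilde Y_j]$, computed from a regular conditional law, and abbreviate it to $u_j(y)$. Then

$$\widehat F^x-F^x=\sum_{i\in V}\omega_i(H_i-u_i)+\sum_{j=1}^Nk_j\big(u_j-\mathbb E[u_j\mid X_j]\big)+B, \tag{2}$$

where $B$ collects the bias terms. Condition the first sum on all covariates and surrogates, and the second on all covariates. Each is then a centered sum of independent random distribution functions with fixed weights. We therefore study

$$Z(y)=\sum_{i=1}^Nw_i\big(U_i(y)-F_i(y)\big),\qquad D^+=\sup_yZ(y),\qquad D=\sup_y|Z(y)|.$$

## 3. Assumptions

**(A1)** $U_1,\dots,U_N$ are independent random distribution functions on $\mathbb R$, and $F_i=\mathbb EU_i$.

**(A2)** The weights are nonrandom, $w_i\ge0$ and $\sum_iw_i^2=1$. We write $\delta=\max_iw_i$.

**(A3)** $K$ and $W$ are nonnegative and vanish outside $[0,1]$ and $[0,1]\times[-1,1]$, respectively. $H$ is a distribution function.

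**(A4)** For some $L,A_1,A_2>0$, we have $m_H=\int|t|^{A_2}dH(t)<\infty$ and, for all arguments,

$$|F^{x_1}(y_1)-F^{x_2}(y_2)|\le L\big(d(x_1,x_2)^{A_1}+|y_1-y_2|^{A_2}\big),$$

$$\sup_y|u_y(x_1,\tilde y_1)-u_y(x_2,\tilde y_2)|\le L\big(d(x_1,x_2)^{A_1}+|\tilde y_1-\tilde y_2|^{A_2}\big).$$

**Remark 3.1.** The main theorem uses only (A1) and (A2). Assumption (A4) serves to bound the bias. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4. Results

### 4.1. The uniform exponential inequality

**Theorem 4.1.** *Under (A1) and (A2), the following statements hold for every $N$ and every $\lambda>0$.*

*(a)* $\mathbb P(D^+>\lambda)\le(1+C\lambda^{-1/50})\,e^{-2\lambda^2}$.

*(b)* $\mathbb P(D>\lambda)\le\big(2+C\min(\delta,1/\lambda)^c\big)\,e^{-2\lambda^2}$.

*(c) If $e^{-2\lambda^2}\ge C\delta^{1/80}$, then $\mathbb P(D>\lambda)\le2e^{-2\lambda^2}$.*

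*(d) For each $\kappa>0$ there is $\delta_0>0$, depending only on $\kappa$, such that $\mathbb P(D>\lambda)\le2e^{-2\lambda^2}$ whenever $\delta\le\delta_0$ and $\sup_y\operatorname{Var}Z(y)\le1/4-\kappa$.*

**Proof:** The proof rests on decomposition (4) and on Lemmas 4.1–4.6 below.

*Standard form.* Discard the zero weights. By right continuity, it suffices to bound maxima over finite sets of points $y_j$, to which we add $\pm\infty$. Put $t_j=\sum_iw_i^2F_i(y_j)$. If $t_j=t_{j+1}$, then $U_i(y_j)=U_i(y_{j+1})$ almost surely for every $i$. We may thus interpolate the values $U_i(y_j)$ linearly between the $t_j$, which does not increase the maximal variance.

Hence we assume that the $U_i$ are continuous distribution functions on $[0,1]$ and that $\sum_iw_i^2F_i(t)=t$. Replacing $U_i(t)$ by $1-U_i(1-t)$ shows that bounds for $\sup Z$ also apply to $\sup(-Z)$.

Given the $U_i$, draw independent variables $\xi_i$ with distribution functions $U_i$. The indicators $U_i^*(t)=\mathbf 1\{\xi_i<t\}$ are independent, and their conditional means are the $U_i(t)$.

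*Notation.* Put

$$\theta=4\lambda,\qquad s_i=\theta w_i,\qquad \eta=\theta^{-1/5},\qquad T=\lceil\theta^{1/25}\rceil,\qquad p_i=\frac1{s_i}-\frac1{e^{s_i}-1}.$$

Thus $\sum_is_i^2F_i(t)=\theta^2t$ and $\theta^2/8-\theta\lambda=-2\lambda^2$. In part (a) and in Lemmas 4.2–4.5, we assume that $\theta$ exceeds a large absolute constant. Smaller values are covered in (a) by enlarging $C$. The symbols $\sum'$ and $\sum''$ denote sums over $s_i\le\eta$ and $s_i>\eta$, respectively.

Let $\Lambda(t)=\log\mathbb Ee^{\theta Z(t)}$, and let $\Lambda^*(t)$ be the same quantity for the $U_i^*$. Call $t$ *active* if $\Lambda(t)\ge\theta^2/8-3\log\theta$.

Cutting $[0,1]$ at the multiples of $\theta^{-2}$ gives closed intervals called *cells*. Cutting it at the multiples of $T\theta^{-2}$ gives *blocks*. For $J=[a,b]$ and $t\in J$, set

$$\Gamma_i(t)=U_i(b)-U_i(t),\qquad\Delta_i(t)=\mathbb E\Gamma_i(t),\qquad\Delta_i=\Delta_i(a),$$

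$$\beta(J)={\sum}''s_i\Delta_i+{\sum}'s_i^2\Delta_i\big(\Delta_i+|F_i(b)-p_i|\big).$$

A block containing an active point is *regular* if $\beta(J)\le\eta$, and *irregular* otherwise. Put $(\ell,\zeta)=(1,1)$ for a cell and $(\ell,\zeta)=(T,\eta)$ for a regular block. In both cases, $\sum_is_i^2\Delta_i\le\ell$ and $\sum_{s_i>\zeta}s_i\Delta_i\le1$. Since $\Gamma_i\ge0$,

$$\theta\sup_JZ\le\theta Z(b)+M_J,\qquad M_J:=\sum_{s_i>\zeta}s_i\Delta_i+\sup_{t\in J}\sum_{s_i\le\zeta}s_i\big(\Delta_i(t)-\Gamma_i(t)\big)\ge0. \tag{3}$$

*Part (a).* With $P_J=\mathbb P(\sup_JZ>\lambda)$, we have

$$\mathbb P(D^+>\lambda)\le P_1+P_2+P_3. \tag{4}$$

Here $P_1$ sums $P_J$ over the cells of blocks with no active point, $P_2$ over the cells of irregular blocks, and $P_3$ over regular blocks.

• For $P_1$, Lemma 4.3 bounds each term by $C\theta^{-3}e^{-2\lambda^2}$. There are at most $\theta^2+1$ cells, so

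$$P_1\le C\theta^{-1}e^{-2\lambda^2}. \tag{5}$$

This proves (a) if no point is active. Otherwise, let $t_-$ and $t_+$ be the first and last active points.

• For $P_2$, put $e_i=|F_i(t_-)-p_i|+|F_i(t_+)-p_i|$. Over the blocks contained in $[t_-,t_+]$, the increments $\Delta_i$ sum to at most $e_i$, and $|F_i(b)-p_i|\le e_i$. By Lemma 4.2,

$$\sum_{J\subset[t_-,t_+]}\beta(J)\le\eta^{-1}{\sum}''s_i^2+2{\sum}'s_i^2e_i^2\le C\eta^{-3}\log\theta .$$

At most two other blocks meet $[t_-,t_+]$. Hence there are at most $C\eta^{-4}\log\theta$ irregular blocks. By Lemmas 4.2–4.4, each of their cells has $P_J\le C\theta^{-1}e^{-2\lambda^2}$. Therefore

$$P_2\le C\theta^{-4/25}(\log\theta)\,e^{-2\lambda^2}.$$

• For $P_3$, Lemmas 4.4 and 4.5 give

$$P_3\le(1+CT^{-1/2})\frac{T}{\theta\sqrt{2\pi}}\sum_be^{\Lambda^*(b)-\theta\lambda},$$

where $b$ runs over the right endpoints of the blocks. Put $t_0=\theta^{-2}\sum's_i^2p_i$. Lemma 4.2 gives $\sum''s_i^2\le\eta\theta$, so the Cauchy–Schwarz inequality yields

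$${\sum}'s_i^2(F_i(b)-p_i)^2\ge\theta^{-2}\Big({\sum}'s_i^2(F_i(b)-p_i)\Big)^2\ge\big(\theta|b-t_0|-\eta\big)_+^2 .$$

By the same lemma, $e^{\Lambda^*(b)-\theta\lambda}\le e^{-2\lambda^2}f(\theta(b-t_0))$, where $f(z)=\exp\{-(1-\eta)(|z|-\eta)_+^2/2\}$. The function $f$ is unimodal and at most 1. Apart from the last one, the points $\theta b$ have spacing $T/\theta$. Hence

$$\sum_bf(\theta(b-t_0))\le2+\frac\theta T\int f\le(1+C\eta)\frac{\theta\sqrt{2\pi}}T .$$

Thus $P_3\le(1+C\theta^{-1/50})e^{-2\lambda^2}$, and (a) follows.

*Part (b).* By (a), the two-sided constant is at most $2+C\lambda^{-1/50}$. If $\lambda>\delta^{-1/50}$, this is at most $2+C\delta^{1/2500}$.

Otherwise put $\varepsilon=\delta^{1/20}$, so that $\lambda\le\varepsilon^{-2/5}$. Lemma 4.6 and the bound $\mathcal K(z)\le2e^{-2z^2}$ for $z\ge0$ give

$$e^{2\lambda^2}\mathbb P(D>\lambda)\le2e^{8\varepsilon\lambda}+C\exp\Big(2\varepsilon^{-4/5}-\frac1{2\varepsilon}\Big)\le2+C\varepsilon^{3/5}.$$

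This proves (b) with $c=1/2500$.

*Part (c).* The claim is trivial for $\lambda<1/2$. For $\lambda\ge1/2$, the alternating series for $\mathcal K$ gives $\mathcal K(\lambda)\le2e^{-2\lambda^2}-e^{-8\lambda^2}$. Since $\mathcal K$ is Lipschitz, Lemma 4.6 yields

$$\mathbb P(D>\lambda)\le2e^{-2\lambda^2}-e^{-8\lambda^2}+C\delta^{1/20},$$

which proves (c).

*Part (d).* By Lemma 4.2, an active point has $\operatorname{Var}Z(t)\ge(1-C\eta)/4$. So no point is active when $\lambda\ge\lambda_0(\kappa)$. Increasing $\lambda_0$ if necessary, (5) then bounds each one-sided probability by $e^{-2\lambda^2}$. For $\lambda<\lambda_0(\kappa)$, apply (c). ∎

### Auxiliary results

**Lemma 4.1.** *Let $G_i$ be independent $[0,1]$-valued processes on a compact interval. Suppose that they are all nondecreasing or all nonincreasing, and all continuous from the same side. Let $\mu_i=\sup_t\mathbb EG_i(t)$ and $0\le c_i\le2$. Then*

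$$\mathbb E\exp\Big(\sup_t\Big|\sum_ic_i\big(G_i(t)-\mathbb EG_i(t)\big)\Big|\Big)\le4\exp\Big(7\sum_ic_i^2\mu_i\Big).$$

**Proof:** It suffices to consider finitely many times, including the endpoints. Take independent uniform variables $\chi_i$ on $[0,1]$ and independent random signs $\epsilon_i$, and put $G_i^*(t)=\mathbf 1\{\chi_i\le G_i(t)\}$. Jensen's inequality and symmetrization bound the left side by

$$\mathbb E\exp\Big(2\sup_t\Big|\sum_i\epsilon_ic_iG^*_i(t)\Big|\Big).$$

The sets $\{i:G_i^*(t)=1\}$ are nested, so Lévy's maximal inequality applies conditionally on them. It gives the bound $4\prod_i\{1+\mu_i(\cosh2c_i-1)\}$. Finally, $\cosh2z-1\le7z^2$ on $[0,2]$. ∎

**Lemma 4.2.** *For every $t$,*

$$\Lambda(t)\le\Lambda^*(t)\le\frac{\theta^2}8-c\eta^2{\sum}''s_i^2-\frac{1-\eta}2{\sum}'s_i^2(F_i(t)-p_i)^2. \tag{6}$$

*If $t$ is active and $|b-t|\le T\theta^{-2}$, then*

$${\sum}''s_i^2\le C\eta^{-2}\log\theta,\qquad{\sum}'s_i^2(F_i(t)-p_i)^2\le C\log\theta,\qquad{\sum}'s_i^2\operatorname{Var}U_i(b)\ge(1-C\eta)\frac{\theta^2}4 .$$

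**Proof:** We keep track of the slack in the lemma of Hoeffding (1963). Jensen's inequality gives $\Lambda\le\Lambda^*$, and

$$\Lambda^*(t)=\sum_i\psi(s_i,F_i(t)),\qquad \psi(s,p)=\log(1-p+pe^s)-sp.$$

We have $\partial_p^2\psi\le-(1-e^{-s})^2$. The maximum over $p$ is attained at $1/s-1/(e^s-1)$. With $z=s/2$ and $z_k=z^2/(\pi k)^2$, it equals

$$\log\frac{\sinh z}z+z\coth z-1=\sum_{k\ge1}\Big(\log(1+z_k)+\frac{2z_k}{1+z_k}\Big)\le\frac{z^2}2-\frac{2z_1^2}{1+z_1}\le\frac{s^2}8-c\min(s^2,s^4).$$

Since $(1-e^{-s})^2\ge(1-\eta)s^2$ for $s\le\eta$, we obtain (6). The first two assertions about active points follow from it.

For the third, the $i$th cumulant in $\Lambda(t)$ is at most $s_i^2/8$. If $s_i\le\eta$, it is also at most

$$(e^{s_i}-1-s_i)\operatorname{Var}U_i(t)\le\tfrac12e^\eta s_i^2\operatorname{Var}U_i(t).$$

This proves the assertion for $b=t$. Moreover, $|\operatorname{Var}U_i(b)-\operatorname{Var}U_i(t)|\le2|F_i(b)-F_i(t)|$. Moving from $t$ to $b$ therefore changes the sum by at most $2T$. ∎

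For $J=[a,b]$, define the tilted probability $d\widetilde{\mathbb P}=e^{\theta Z(b)-\Lambda(b)}d\mathbb P$. Under it, the $U_i$ remain independent. The new law of $U_i$ has density between $e^{-s_i}$ and $e^{s_i}$ with respect to the old one.

**Lemma 4.3.** *For a cell or a regular block,*

$$\widetilde{\mathbb E}e^{2M_J}\le e^{C\ell}\qquad\text{and}\qquad P_J\le e^{C\ell}e^{\Lambda(b)-\theta\lambda}.$$

*The first bound also holds for the $U_i^*$, under their own tilt.*

**Proof:** We have $\Delta_i(t)-\widetilde{\mathbb E}\Gamma_i(t)\le s_i\Delta_i$. Hence

$$M_J\le1+\ell+\sup_{t\in J}\Big|\sum_{s_i\le\zeta}s_i\big(\Gamma_i(t)-\widetilde{\mathbb E}\Gamma_i(t)\big)\Big|.$$

Apply Lemma 4.1 under $\widetilde{\mathbb P}$, with $c_i=2s_i$ and $\mu_i\le e\Delta_i$. The same argument works for the $U_i^*$. The bound on $P_J$ follows from (3) and Markov's inequality. ∎

The next lemma improves Markov's inequality by a factor of order $1/\theta$, with the exact constant.

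**Lemma 4.4.** *If $J$ is a regular block or a cell of an irregular block, then*

$$P_J\le(1+C\eta)\sqrt{\frac2\pi}\;\frac{e^{-\theta\lambda}}\theta\;\mathbb Ee^{\theta Z(b)+M_J}.$$

**Proof:** Write $M=M_J$ and $\Xi=\theta(Z(b)-\lambda)$. By (3),

$$P_J\le e^{\Lambda(b)-\theta\lambda}\,\widetilde{\mathbb E}\big[e^{-\Xi};\ \Xi>-M\big]. \tag{7}$$

We separate $\Xi$ from $M$ by means of the summands that barely move on $J$. Let

$$I=\{i:s_i\le\eta,\ \Gamma_i(a)\le1/\theta\},\qquad S={\sum}'s_i^2\mathbf 1\{i\notin I\},$$

$$R(t)={\sum}'s_i\Big(\Gamma_i(t)\mathbf 1\{i\in I\}-\widetilde{\mathbb E}\big[\Gamma_i(t)\mathbf 1\{i\in I\}\big]\Big),\qquad r=\sup_J|R|.$$

Lemma 4.1, with $G_i=\theta\Gamma_i\mathbf 1\{i\in I\}$ and $c_i=s_i/\sqrt\theta$, gives $\widetilde{\mathbb E}e^{\sqrt\theta\,r}\le e^{CT}$. Markov's inequality gives $\widetilde{\mathbb E}S\le eT\theta$, and independence then gives $\widetilde{\mathbb E}e^S\le e^{2eT\theta}$.

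The event $E=\{r>\eta\}\cup\{S>\eta\theta^2\}$ therefore has $\widetilde{\mathbb P}(E)\le\exp(-\theta^{3/10}/2)$. By Hölder's inequality and Lemma 4.3,

$$\widetilde{\mathbb E}[e^{M+r};E]\le\big(\widetilde{\mathbb E}e^{2M}\big)^{1/2}\big(\widetilde{\mathbb E}e^{4r}\big)^{1/4}\,\widetilde{\mathbb P}(E)^{1/4}\le\theta^{-2}. \tag{8}$$

Let $\mathcal G$ be generated by $I$ and $(U_i)_{i\notin I}$. Define $M'$ by adding $R(t)$ inside the supremum that defines $M$. The increments with $i\in I$ cancel, so $M'$ is $\mathcal G$-measurable. Also $|M-M'|\le r$.

Given $\mathcal G$, the variable $\Xi$ is a constant plus the sum of the independent terms $s_iU_i(b)\in[0,\eta]$, $i\in I$. We have

$$\widetilde{\operatorname{Var}}\big(U_i(b)\mid i\in I\big)\ge\widetilde{\operatorname{Var}}\,U_i(b)-\widetilde{\mathbb P}(i\notin I)\ge e^{-\eta}\operatorname{Var}U_i(b)-\widetilde{\mathbb P}(i\notin I).$$

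On $\{S\le\eta\theta^2\}$, Lemma 4.2 thus bounds the conditional variance of $\Xi$:

$$\sigma^2\ge e^{-\eta}{\sum}'s_i^2\operatorname{Var}U_i(b)-S-\widetilde{\mathbb E}S\ge(1-C\eta)\theta^2/4 .$$

By the Berry–Esseen theorem, the conditional distribution function of $\Xi$ is within $C\eta/\sigma$ of a normal one with variance $\sigma^2$. The function $z\mapsto e^{-z}\mathbf 1\{z>-y\}$ has integral $e^y$ and total variation $2e^y$. Hence, on the same event,

$$\widetilde{\mathbb E}\big[e^{-\Xi}\mathbf 1\{\Xi>-M'-\eta\}\mid\mathcal G\big]\le\frac{1+C\eta}{\sigma\sqrt{2\pi}}\,e^{M'+\eta}.$$

By (8), the event $E$ contributes at most $\theta^{-2}$ to the expectation in (7), and $\widetilde{\mathbb E}e^{M'}\le e^\eta\widetilde{\mathbb E}e^M+\theta^{-2}$. Since $M\ge0$, the expectation in (7) is at most $(1+C\eta)\sqrt{2/\pi}\,\theta^{-1}\widetilde{\mathbb E}e^M$. Undoing the tilt proves the lemma. ∎

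**Lemma 4.5.** *For a regular block,*

$$\mathbb Ee^{\theta Z(b)+M_J}\le(1+CT^{-1/2})\,\frac T2\,e^{\Lambda^*(b)}.$$

**Proof:** The integrand is a convex functional of $(U_i)$. By Jensen's inequality, we may replace $U_i$ by $U_i^*$. After this replacement and the corresponding tilt, it remains to show that $\widetilde{\mathbb E}e^{M_J}\le(1+CT^{-1/2})T/2$.

Now $\Gamma_i(t)=\mathbf 1\{t\le\xi_i<b\}$. For $s_i\le\eta$, we have $p_i=1/2+O(\eta)$ and

$$\nu_i(t):=\widetilde{\mathbb E}\Gamma_i(t)=\frac{e^{s_i}\Delta_i(t)}{1+F_i(b)(e^{s_i}-1)}=\big\{1+s_i(1-F_i(b))+O(s_i^2)\big\}\Delta_i(t).$$

Put $v(t)=\sum's_i^2\Delta_i(t)\le T$. Since $\beta(J)\le\eta$, uniformly on $J$,

$${\sum}'s_i\big(\Delta_i(t)-\nu_i(t)\big)=-v(t)/2+O(\eta T). \tag{9}$$

Let $I_0=\{i:s_i\le\eta,\ \Delta_i\le1/4\}$ and $I_1=\{i:s_i\le\eta,\ \Delta_i>1/4\}$. On $I_0$ we have $\nu_i\le1/2$, and we put $g_i=\nu_i/(1-\nu_i)$. Then $\sum's_i(\nu_i-\Gamma_i)=Q+R_0-R_1$, where

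$$Q=\sum_{I_0}s_i\Big(\frac{1-\Gamma_i}{1-\nu_i}-1\Big),\qquad R_0=\sum_{I_0}s_i(g_i\Gamma_i-g_i\nu_i),\qquad R_1=\sum_{I_1}s_i(\Gamma_i-\nu_i).$$

Both remainders are centered sums of monotone processes with $\mu_i\le C\Delta_i^2$, and $\sum's_i^2\Delta_i^2\le\eta$. Lemma 4.1 with $c_i=\eta^{-1/2}s_i$ gives

$$\widetilde{\mathbb P}\big(\sup_J|R_0|+\sup_J|R_1|>\eta^{1/4}\big)\le C\exp(-\theta^{1/20}/2).$$

By Lemma 4.3 and the Cauchy–Schwarz inequality, this event contributes at most 1 to $\widetilde{\mathbb E}e^{M_J}$. Together with (9), this gives

$$\widetilde{\mathbb E}e^{M_J}\le1+e^{C\eta T+\eta^{1/4}}\,\widetilde{\mathbb E}e^{\bar Q},\qquad\bar Q=\sup_J\,(Q-v/2). \tag{10}$$

As $t$ decreases from $b$ to $a$, the process $Q$ is a compensated jump martingale started at zero. Its $i$th term jumps by $-s_i/(1-\nu_i)$, with continuous compensator $(1-\Gamma_i)\,d\nu_i/(1-\nu_i)$. Therefore

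$$\langle Q\rangle(t)\le\sum_{I_0}\frac{s_i^2\nu_i(t)}{(1-\nu_i(a))^3}\le v(t)+C\eta T .$$

The jumps are nonpositive, so $\exp(\mu Q-\mu^2\langle Q\rangle/2)$ is a supermartingale for each $\mu>0$. For $1\le\mu\le2$, the maximal inequality gives

$$\widetilde{\mathbb P}(\bar Q>y)\le\exp\{-\mu y+\mu(\mu-1)T/2+C\eta T\}.$$

Use $\mu=1$ for $y\le y_0:=(1+T^{-1/2})T/2$, and $\mu=1+T^{-1/2}$ for larger $y$. We obtain

$$\widetilde{\mathbb E}e^{\bar Q}=1+\int_0^\infty e^y\,\widetilde{\mathbb P}(\bar Q>y)\,dy\le1+e^{C\eta T}\big(y_0+T^{1/2}\big).$$

Since $\eta T+\eta^{1/4}=O(T^{-1/2})$, the lemma follows from (10). ∎

Let $\mathbb B$ be a Brownian bridge and $\mathcal K(z)=\mathbb P(\sup|\mathbb B|>z)$. Thus $\mathcal K(z)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2z^2}$ for $z>0$, and $\mathcal K(z)=1$ for $z\le0$. We use two published results.

- **Zaitsev (1987, Theorem 1.1, applied to bounded vectors).** Let $\Sigma$ be a sum of independent centered vectors in $\mathbb R^m$, each of Euclidean norm at most $\tau$. Let $G$ be centered Gaussian with the same covariance. For every $\varepsilon>0$ and every Borel set $A$ with $\varepsilon$-neighborhood $A^\varepsilon$,
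$$\mathbb P(\Sigma\in A)\le\mathbb P(G\in A^\varepsilon)+Cm^3\exp\{-\varepsilon/(Cm^3\tau)\}.$$
- **Anderson (1955).** Adding an independent centered Gaussian vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.

**Lemma 4.6.** *With $\varepsilon=\delta^{1/20}$, for every $\lambda>0$,*

$$\mathbb P(D>\lambda)\le\mathcal K(\lambda-2\varepsilon)+Ce^{-1/(2\varepsilon)}.$$

**Proof:** Let $m=\lceil\delta^{-1/5}\rceil$. On each interval $[(j-1)/m,j/m]$, apply Lemma 4.1 to the increments of the $U_i$, with $c_i=\sqrt m\,w_i$. Here $\sum_ic_i^2\mu_i=1$, so

$$\mathbb P\big(D>\max_j|Z(j/m)|+\varepsilon\big)\le Cme^{-\varepsilon\sqrt m}\le Ce^{-1/(2\varepsilon)}.$$

Apply Zaitsev's inequality to $(Z(j/m))_{j\le m}$, with $\tau=\delta\sqrt m$. Its error term is at most $Cm^3\exp(-c\delta^{-1/4})\le Ce^{-1/(2\varepsilon)}$.

For a step function $\varphi(t)=\sum_j\alpha_j\mathbf 1\{t<j/m\}$, we have

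$$\operatorname{Var}\sum_j\alpha_jZ(j/m)\le\sum_iw_i^2\operatorname{Var}\varphi(\xi_i)\le\int_0^1\Big(\varphi-\int_0^1\varphi\Big)^2=\operatorname{Var}\sum_j\alpha_j\mathbb B(j/m).$$

So $(\mathbb B(j/m))_j$ has the law of $G$ plus an independent centered Gaussian vector. Anderson's inequality completes the proof. ∎

### 4.2. The estimator and its conditional quantiles

Let $q_\gamma$ and $\widehat q_\gamma$ be the generalized inverses of $F^x$ and $\widehat F^x$. With $\|\cdot\|$ the Euclidean norm, put

$$r_\lambda=\lambda(\|\omega\|+\|k\|)+L\big(h_K^{A_1}+m_Hh_H^{A_2}+a_n^{A_1}+a_n^{A_2}\big).$$

**Corollary 4.1.** *Assume (A3) and (A4), and let $\lambda>0$. On $E_0$, outside an event of probability at most $(4+C\lambda^{-1/50})e^{-2\lambda^2}$,*

$$\sup_{y\in\mathbb R}|\widehat F^x(y)-F^x(y)|\le r_\lambda,\qquad\widehat q_{\gamma-r_\lambda}\le q_\gamma\le\widehat q_{\gamma+r_\lambda}\quad\text{for all }\gamma\in(r_\lambda,1-r_\lambda).$$

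**Proof:** Apply Theorem 4.1(a) conditionally to both signs of each sum in (2), with weights $\omega/\|\omega\|$ and $k/\|k\|$. The bias is

$$B(y)=\sum_{j\in\bar V,\ k_j>0}k_j\frac{\sum_{i\in V}W_{ij}(u_i(y)-u_j(y))}{\sum_{i\in V}W_{ij}}+\sum_{j=1}^Nk_j\int\big(F^{X_j}(y-h_Ht)-F^x(y)\big)\,dH(t).$$

By (A3) and (A4), its absolute value is at most the second term of $r_\lambda$. This proves the uniform bound. That bound gives $F^x(\widehat q_{\gamma+r_\lambda})\ge\gamma$ and $\widehat F^x(q_\gamma)\ge\gamma-r_\lambda$, from which the quantile bounds follow. ∎

## 5. Examples

For i.i.d. indicators with a continuous law and equal weights, $\mathbb P(D>\lambda)\to\mathcal K(\lambda)$ as $N\to\infty$. Moreover, $\mathcal K(\lambda)\sim2e^{-2\lambda^2}$ as $\lambda\to\infty$. So neither the exponent nor the limiting constant in Theorem 4.1 can be improved.

We now show that its correction terms cannot be deleted. Each random distribution function below is the conditional law of a response given a real surrogate, which encodes the random choices in the construction.

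**Theorem 5.1.**

*(a) For $N=1$ and $0<\lambda<1$, the supremum of $\mathbb P(D>\lambda)$ under (A1) and (A2) is $\min\{1,2\log(1/\lambda)\}$. The best constant in front of $e^{-2\lambda^2}$ is therefore $e^{2/e}=2.087\ldots$*

*(b) For $N=2$ with equal weights, and different laws, the bound $2e^{-2\lambda^2}$ can fail.*

*(c) There are i.i.d. summands for which, with equal weights, $\lim_{N\to\infty}\mathbb P(D^+>1/4)>e^{-1/8}$.*

Part (c) contrasts with complete i.i.d. data, for which $\mathbb P(D^+>\lambda)\le e^{-2\lambda^2}$ at every $\lambda$ (Reeve (2024)).

**Proof:**

(a) The upper bound uses a partial summation in the manner of Hommel (1983). Work in standard form, so that $F_1(t)=t$. Let $\tau$ be the first time at which $U_1(t)\ge t+\lambda$. By monotonicity, $g(t):=\mathbb E[(\tau+\lambda);\tau\le t]\le t$. Integrating by parts,

$$\mathbb P(\tau<\infty)=\int_{[0,1-\lambda]}\frac{dg(t)}{t+\lambda}\le1-\lambda+\int_0^{1-\lambda}\frac{t\,dt}{(t+\lambda)^2}=\log\frac1\lambda .$$

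Reflection gives the two-sided upper bound.

For the lower bound, fix $\mu\in[e^{-1/2},1)$ and put $p=\log(1/\mu)\le1/2$. Draw $\tau$ with density $1/\{p(t+\mu)\}$ on $[0,1-\mu]$.

- With probability $p$, give mass $\tau+\mu$ to the point $\tau$.
- With probability $p$, give that mass to the point $1-\tau$.
- With probability $1-2p$, place no atom.

In each case, spread the remaining mass uniformly over $[1-\mu,\mu]$. The mean of this random law has density 1 on the two outer intervals, and hence on all of $[0,1]$. In each of the first two cases, $D\ge\mu$. Letting $\mu$ decrease to $\max(\lambda,e^{-1/2})$ proves the formula.

The function $e^{2\lambda^2}\log(1/\lambda)$ is decreasing, because $4\lambda^2\log(1/\lambda)\le2/e<1$. The best constant is thus determined at $\lambda=e^{-1/2}$.

(b) Let $\tau$ be uniform on $[1/3,2/3]$. With probability $1/3$, let $U_1$ be the unit mass at $\tau$. Otherwise, give mass $\tau$ to the point $\tau^2-1/9$ and mass $1-\tau$ to the point $10/9-(1-\tau)^2$. A change of variables shows that the mean law is uniform on $[0,1]$.

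In the first case, the largest upward and downward deviations are $1-\tau$ and $\tau$. In the second, both are at least $\tau(1-\tau)+1/9$. Thus both are always at least $1/3$.

Let $U_2$ be the unit mass at $-1$ or at $2$, with equal probabilities. Then $U_2-F_2$ is constant on $[0,1]$, with value $\pm1/2$. Consequently $D\ge5/(6\sqrt2)$ almost surely. Since $25/36>\log2$, we have $2e^{-2\lambda^2}<1$ for $\lambda$ slightly below this value.

(c) Take $Y$ uniform on $[0,1]$ and $\widetilde Y=\min(Y,1-Y)$. The conditional law of $Y$ has mass $1/2$ at each of $\widetilde Y$ and $1-\widetilde Y$. Let $\alpha_N$ be the uniform empirical process of the $2\widetilde Y_j$. Then $Z(y)=\alpha_N(2y)/2$ for $y<1/2$, and $Z(1-y)=-Z(y)$ away from the jumps. Thus $D^+=\sup|\alpha_N|/2$, and

$$\mathbb P(D^+>1/4)\to\mathcal K(1/2)\ge2(e^{-1/2}-e^{-2})>0.94>e^{-1/8}.\qquad∎$$

## 6. Conclusion

Weighted sums of independent imputed responses keep the exponent of the Dvoretzky–Kiefer–Wolfowitz inequality, whatever their laws and nonnegative weights. They can violate Massart's constant, but the excess vanishes uniformly as the weights spread out or the deviation grows.

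The constant $C$ has not been evaluated, and the powers in the correction terms have not been optimized. We have not determined the best constant valid for all weights, which is at least $e^{2/e}$. Nor have we proved that the constant is exactly 2 at every $\lambda$ once $\delta$ is small, except under the variance condition of Theorem 4.1(d).

## REFERENCES

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proceedings of the American Mathematical Society, Vol. 6, pp. 170–176.

Boumahdi, M., Ouassou, I. and Rachdi, M. (2023). Conditional density function for surrogate scalar response, Statistics in Transition New Series, Vol. 24, No. 3, pp. 117–137.

Bretagnolle, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti, Colloques Internationaux du CNRS, Vol. 307, pp. 39–44.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, Annals of Mathematical Statistics, Vol. 27, pp. 642–669.

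Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*, Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, Vol. 58, pp. 13–30.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures, Biometrical Journal, Vol. 25, pp. 423–430.

Ibrahim, F., Hajj Hassan, A., Demongeot, J. and Rachdi, M. (2020). Regression model for surrogate data in high dimensional statistics, Communications in Statistics – Theory and Methods, Vol. 49, pp. 3206–3227.

Marcus, M.B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case, Annals of Probability, Vol. 12, pp. 335–360.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability, Vol. 18, pp. 1269–1283.

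McDiarmid, C. (1989). On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188.

Metmous, I., Attouch, M.K., Mechab, B. and Merouan, T. (2021). Nonparametric estimation of the conditional distribution function for surrogate data by the regression model, Applications and Applied Mathematics, Vol. 16, No. 1, pp. 55–74.

Nguyen, D.T., Pathak, R., Angelopoulos, A.N., Bates, S. and Jordan, M.I. (2024). Data-adaptive tradeoffs among multiple risks in distribution-free prediction, arXiv:2403.19605.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes, Transactions of the American Mathematical Society, Vol. 145, pp. 51–73.

Reeve, H.W.J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, arXiv:2403.16651.

Shorack, G.R. and Wellner, J.A. (1986). *Empirical Processes with Applications to Statistics*, Wiley.

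Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes, Annals of Probability, Vol. 22, pp. 28–76.

Talagrand, M. (1995). The missing factor in Hoeffding's inequalities, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, Vol. 31, pp. 689–702.

Wang, Q. (2006). Nonparametric regression function estimation with surrogate data and validation sampling, Journal of Multivariate Analysis, Vol. 97, pp. 1142–1161.

Zaitsev, A.Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions, Probability Theory and Related Fields, Vol. 74, pp. 535–566.
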